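\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnn}{\mathbb{R}^{n\times n}}
\newcommand{\DP}{\mathbb{DP}_n}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf A Short Convergence Analysis of a Riemannian Newton-CG Method for the Positive Doubly Stochastic Inverse Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zhao, and Bai proposed a nonmonotone Riemannian Newton-CG method for finding a positive doubly stochastic matrix with a given realizable spectrum. They showed that accumulation points of the iterates are stationary, and that the iterates converge quadratically to a solution if the differential is surjective at an accumulation point. We give a short, self-contained proof of these results, which is valid for any smooth equation on a Riemannian manifold. Convergence and its rate both follow from one inequality. We also show that, for the inverse eigenvalue problem itself, the surjectivity assumption never holds and is not needed: if the iterates have an accumulation point, then they converge quadratically to a solution.
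\end{abstract}

\section{Introduction}
An inverse eigenvalue problem (IEP) asks for a matrix with a given structure and given spectral data. This paper concerns the following instance.

\medskip
{\bf PDStIEP.} {\em Let $\lambda_1^*,\ldots,\lambda_n^*$, $n\ge2$, be realizable, that is, the spectrum of some positive doubly stochastic matrix. Construct such a matrix.}
\medskip

Wang, Zhao, and Bai \cite{WZB} wrote the PDStIEP as an equation $F(Z)=0$ on a product manifold. To solve it, they combined the Riemannian inexact Newton-CG method of Zhao, Bai, and Jin \cite{ZBJ} with a nonmonotone line search modeled on that of Li and Fukushima \cite{LF}. Their main results are \cite[Theorems 3.2--3.4]{WZB}. The proofs use four lemmas, two of which rest on arguments in \cite{LF,ZBJ}. They also use a case distinction on the stepsizes, estimates for pseudoinverses, and a study of the excursions of the iterates from a ball. The quadratic rate is quoted from \cite{ZBJ}. Related methods for other IEPs are analyzed under surjectivity assumptions in \cite{CLJ,ZYBJ}.

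The search direction in \cite{WZB} is an inexact Levenberg--Marquardt direction. For Levenberg--Marquardt methods, a local error bound can replace full rank; see \cite{YF,FY}, and \cite{AOT} for manifolds. Zheng and Chen \cite{ZC} recently obtained a quadratic rate for another regularized method, which intersects a manifold with an affine space, assuming intrinsic transversality.

In this paper, we prove \cite[Theorems 3.2--3.4]{WZB} in about a page, using only calculus and linear algebra. Stationarity is obtained by testing one fixed stepsize. For the local analysis, we bound the vector returned by the conjugate gradient (CG) method. This single bound controls both the step and the linearized residual, so no pseudoinverse appears. We then observe that the distance to the accumulation point, plus or minus a multiple of the residual norm, is eventually monotone. The plus sign gives convergence, and the minus sign gives the rate.

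The ingredients are classical, and the saving comes from the way they are combined. The fixed stepsize is an instance of the principle of locally uniform decrease (see Polak \cite{Po}). The convergence of the residual norms is an observation of Dennis and Mor\'e \cite{DM}, also used in \cite{LF,WZB}. Bounding a step by the decrease of the residual is a device of Eisenstat and Walker \cite{EW}, also used in \cite{ZBJ,WZB}.

The same local argument yields more. We show that, for the PDStIEP, every stationary point is a solution at which $\D F$ has rank $n^2-1$. Thus the hypothesis of \cite[Theorems 3.3--3.4]{WZB} is never met for this problem. We prove that their conclusions nevertheless hold at every accumulation point. We have not found these facts in the literature. The short proof does not depend on them, since it applies to every smooth $F$.

Our notation is as follows. Matrices carry the Frobenius inner product, $\|\cdot\|_2$ is the spectral norm, and $[A,B]:=AB-BA$. The vector of all ones is $\be$, the adjoint of a linear operator $J$ is $J^*$, and $\dist$ is the Riemannian distance. An $O(\cdot)$ estimate holds \emph{near $Z_*$} if it holds, with one constant, for all points or iterates in some neighborhood of $Z_*$. Quadratic convergence to $Z_*$ means that $Z_k\to Z_*$ and $\dist(Z_{k+1},Z_*)=O(\dist(Z_k,Z_*)^2)$.

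Section \ref{sec:2} recalls the equation and the method. Section \ref{sec:3} contains the complete proof of the results of \cite{WZB} named above. Section \ref{sec:4} removes the surjectivity assumption for the PDStIEP, and Section \ref{sec:5} concludes.

\section{The Riemannian inexact Newton-CG method}\label{sec:2}
The formulation and the algorithm in this section are those of \cite{WZB}.

\subsection{Reformulation}
Order the prescribed list so that its nonreal pairs $a_j\pm b_j\mathrm{i}$, $j=1,\ldots,s$, come first. Let $T(W,V)$ be the block upper triangular matrix with diagonal blocks
\[
\begin{bmatrix}a_j&w_j\\-b_j^2/w_j&a_j\end{bmatrix}\quad(j=1,\ldots,s),\qquad \lambda^*_{2s+1},\ \ldots,\ \lambda_n^*.
\]
Here $W=(w_1,\ldots,w_s)$ lies in $\mathcal W:=(0,\infty)^s$, and the part $V$ above the diagonal blocks lies in the space $\mathcal V$ of all strictly block upper triangular matrices. Let $\DP$ be the manifold of entrywise positive matrices $C$ with $C\be=C^T\be=\be$, and let $\mathcal O(n)$ be the orthogonal group. By the real Schur decomposition, the PDStIEP amounts to finding a zero of
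\begin{equation}\label{eq:F}
F(Z):=C-Q\,T(W,V)\,Q^T,\qquad Z=(C,Q,W,V)\in\cz:=\DP\times\mathcal O(n)\times\mathcal W\times\mathcal V.
\end{equation}

\subsection{The algorithm}
Equip $\cz$ with a Riemannian metric and a retraction $R$, that is, a smooth map $T\cz\to\cz$ with $R_Z(0)=Z$ and $\D R_Z(0)=\id$ \cite{AMS}. The particular choices in \cite[Section 2.2]{WZB} play no role below. Set $f:=\frac12\|F\|^2$. For an iterate $Z_k$, write
\[
F_k:=F(Z_k),\qquad r_k:=\|F_k\|,\qquad J_k:=\D F(Z_k),\qquad g_k:=\grad f(Z_k)=J_k^*F_k.
\]

\begin{algorithm}[{\cite[Algorithm 2.2]{WZB}}]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Take $Z_0\in\cz$, $\epsilon\ge0$, $\tau,\rho,\sigma_{\max}\in(0,1)$, $\delta\in(0,\frac12)$, and positive sequences with $\eta_k\to0$ and $\sum_k\gamma_k<\infty$. Repeat Steps 1--3 for $k=0,1,\ldots$.
\item[Step 1.] Stop if $r_k<\epsilon$ or $r_k=0$.
\item[Step 2.] Put $\sigma_k:=\min\{\sigma_{\max},r_k\}$. Use the CG method to find $\Delta Y_k$ with
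\begin{equation}\label{eq:cg}
(J_kJ_k^*+\sigma_k\,\id)\Delta Y_k=-F_k+E_k,\qquad \|E_k\|\le\min\{\eta_k,r_k\}\,r_k,
\end{equation}
and put $\Delta Z_k:=J_k^*\Delta Y_k$.
\item[Step 3.] Take $\alpha_k:=1$ if
\begin{equation}\label{eq:full}
\|F(R_{Z_k}(\Delta Z_k))\|\le\tau r_k.
\end{equation}
If not, let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\ldots\}$ satisfying
\begin{equation}\label{eq:ls}
\|F(R_{Z_k}(\alpha\Delta Z_k))\|^2-r_k^2\le-\delta\alpha^2|\langle g_k,\Delta Z_k\rangle|+\gamma_kr_k^2.
\end{equation}
Put $Z_{k+1}:=R_{Z_k}(\alpha_k\Delta Z_k)$.
\end{description}
\end{algorithm}

The stepsize exists because $\gamma_kr_k^2>0$. We admit $\epsilon=0$ in addition to the values $\epsilon>0$ of \cite{WZB}, since otherwise an infinite sequence of iterates could not approach a zero of $F$.

\section{Convergence analysis}\label{sec:3}
In this section, $F$ may be any smooth map from a finite-dimensional Riemannian manifold $\cz$ to a Euclidean space, and $R$ may be any retraction. No compactness is assumed. Near any point $Z_*$, and for small $\xi\in T_Z\cz$, we have
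\begin{equation}\label{eq:taylor}
\dist(R_Z(\xi),Z)=O(\|\xi\|),\qquad F(R_Z(\xi))=F(Z)+\D F(Z)[\xi]+O(\|\xi\|^2).
\end{equation}
The first estimate comes from the length of the curve $t\mapsto R_Z(t\xi)$, and the second is Taylor's formula for $F\circ R_Z$.

We state the main results first. Theorem \ref{thm:gc} is \cite[Theorem 3.2]{WZB}, and Theorem \ref{thm:qc} combines \cite[Theorems 3.3 and 3.4]{WZB}.

\begin{theorem}\label{thm:gc}
If an infinite sequence $\{Z_k\}$ produced by Algorithm \ref{alg} accumulates at $Z_*\in\cz$, then $\grad f(Z_*)=0$.
\end{theorem}

\begin{theorem}\label{thm:qc}
If, in addition, $\D F(Z_*)$ is surjective, then $F(Z_*)=0$ and the whole sequence $\{Z_k\}$ converges quadratically to $Z_*$.
\end{theorem}

We need one lemma.

\begin{lemma}\label{lem:local}
Let an infinite sequence $\{Z_k\}$ produced by Algorithm \ref{alg} accumulate at a zero $Z_*$ of $F$. If $\Delta Y_k=O(r_k)$ near $Z_*$, then $\{Z_k\}$ converges quadratically to $Z_*$.
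\end{lemma}

\begin{proof}
Near $Z_*$, the hypothesis and \eqref{eq:cg} give
\[
\Delta Z_k=J_k^*\Delta Y_k=O(r_k),\qquad F_k+J_k\Delta Z_k=E_k-\sigma_k\Delta Y_k=O(r_k^2).
\]
Put $d_k:=\dist(Z_k,Z_*)$. By $F(Z_*)=0$ and \eqref{eq:taylor}, there are $c,\beta>0$ such that $d_k<\beta$ implies
\[
r_k\le cd_k,\qquad \dist(R_{Z_k}(\Delta Z_k),Z_k)\le cr_k,\qquad \|F(R_{Z_k}(\Delta Z_k))\|\le cr_k^2.
\]
Decrease $\beta$ so that $c^2\beta\le\tau$, and put $L:=c/(1-\tau)$. Whenever $d_k<\beta$, the test \eqref{eq:full} then succeeds. Hence $\alpha_k=1$, $r_{k+1}\le\tau r_k$, and
\begin{equation}\label{eq:key}
|d_{k+1}-d_k|\le cr_k\le L(r_k-r_{k+1}).
\end{equation}
Since $d_k$ and $r_k$ tend to $0$ along a common subsequence, $d_k+Lr_k<\beta$ for some $k$. By \eqref{eq:key} and induction, from this index on $d_k+Lr_k$ is nonincreasing and $d_k-Lr_k$ is nondecreasing. Both sequences tend to $0$, because they do so along a subsequence. The first gives $d_k\to0$, and the second gives $d_k\le Lr_k$. Thus, for large $k$,
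\[
d_{k+1}\le Lr_{k+1}\le Lc\,r_k^2\le Lc^3d_k^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gc}]
Both branches of Step 3 give $r_{k+1}^2\le(1+\gamma_k)r_k^2$. So $r_k^2/\prod_{j<k}(1+\gamma_j)$ is nonincreasing. Since the product converges, so does $r_k$, and its limit must be $r:=\|F(Z_*)\|$.

Suppose that $g:=\grad f(Z_*)\ne0$. Then $r>0$, so $\sigma_k$ tends to some $\sigma>0$. Also $E_k\to0$, and \eqref{eq:full} fails for all large $k$ because $r_{k+1}/r_k\to1$. Applying $J_k^*$ to \eqref{eq:cg} gives $(J_k^*J_k+\sigma_k\,\id)\Delta Z_k=-g_k+J_k^*E_k$. Now let $k$ run through a subsequence with $Z_k\to Z_*$, and put $J:=\D F(Z_*)$. Then, in $T\cz$,
\[
\Delta Z_k\to\xi:=-(J^*J+\sigma\,\id)^{-1}g,\qquad\text{and}\qquad m:=-\langle g,\xi\rangle>0.
\]
Since $\|F(R_{Z_*}(t\xi))\|^2-r^2=-2mt+o(t)$, we can fix one $t\in\{1,\rho,\rho^2,\ldots\}$ with
\[
\|F(R_{Z_*}(t\xi))\|^2-r^2<-\delta t^2m.
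\]
By continuity, $\alpha=t$ satisfies \eqref{eq:ls} for all large $k$ in the subsequence. For these $k$ we have $\alpha_k\ge t$, and so
\[
r_{k+1}^2-r_k^2\le-\delta t^2|\langle g_k,\Delta Z_k\rangle|+\gamma_kr_k^2.
\]
In the limit this reads $0\le-\delta t^2m$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qc}]
The operator $\D F(Z_*)^*$ is injective, and by Theorem \ref{thm:gc} it annihilates $F(Z_*)$. Hence $F(Z_*)=0$. By continuity, there is $\mu>0$ such that $J_kJ_k^*\succeq\mu\,\id$ near $Z_*$. Then \eqref{eq:cg} gives $\mu\|\Delta Y_k\|\le r_k+r_k^2$, and Lemma \ref{lem:local} applies.
\end{proof}

\begin{remark}
The monotone method \cite[Algorithm 2.1]{WZB} solves the same linear system with $\|E_k\|\le r_k^2$. It takes the full step whenever \eqref{eq:full} holds with $\tau=1-t$, where $t$ is its backtracking parameter. So Lemma \ref{lem:local} holds for it as well. Under \cite[Assumption 3.1]{WZB}, the divergent series assumed there forces $r_k\to0$, and surjectivity bounds $\Delta Y_k$ as above. This gives the quadratic convergence of that method under that assumption.
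\end{remark}

\section{Removing the surjectivity assumption}\label{sec:4}
In this section, $F$ is the map \eqref{eq:F} for a realizable list. We prove two results that go beyond \cite{WZB}.

\begin{theorem}\label{thm:rank}
If $\grad f(Z)=0$ at $Z\in\cz$, then $F(Z)=0$ and $\ker\D F(Z)^*=\operatorname{span}\{\be\be^T\}$. In particular, $\D F(Z)$ has rank $n^2-1$ and is not surjective.
\end{theorem}

\begin{theorem}\label{thm:free}
Let Algorithm \ref{alg}, applied to \eqref{eq:F}, produce an infinite sequence $Z_k=(C_k,Q_k,W_k,V_k)$. If it has an accumulation point $Z_*\in\cz$, then $F(Z_*)=0$ and $\{Z_k\}$ converges quadratically to $Z_*$. If it has none, then the smallest entry of $C_k$ tends to $0$.
\end{theorem}

Write $T:=T(W,V)$ and $M:=QTQ^T$, so that $F=C-M$. By Perron's theorem \cite[Section 8.2]{HJ}, $1$ is a simple eigenvalue of every matrix in $\DP$, and all its other eigenvalues have modulus less than $1$. As the list is realizable, $1$ is a simple eigenvalue of $M$.

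All block matrices displayed below refer to a fixed orthonormal basis of $\R^n$ with first vector $\be/\sqrt n$. In this basis,
\begin{equation}\label{eq:block}
N:=\frac1n\be\be^T=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
C=\begin{bmatrix}1&0\\0&B\end{bmatrix},\qquad \|B\|_2<1.
\end{equation}
The inequality is Perron's theorem for $C^TC\in\DP$. The tangent vectors to $\DP$ at $C$ are exactly the variations of the block $B$.

The first lemma describes the matrices orthogonal to the range of $\D F(Z)$.

\begin{lemma}\label{lem:ker}
Let $Z\in\cz$ and $Y\in\ker\D F(Z)^*$, and let $u\neq0$ satisfy $M^Tu=u$. Then
\[
Y=\begin{bmatrix}y&q^T\\p&0\end{bmatrix},\qquad [M,Y^T]\ \text{is symmetric},\qquad Yu=\kappa u
\]
for some $y,\kappa\in\R$ and $p,q\in\R^{n-1}$.
\end{lemma}

\begin{proof}
Varying $C$ gives the block form. Varying $Q$ gives $0=\langle Y,[K,M]\rangle=\operatorname{tr}([M,Y^T]K)$ for all skew-symmetric $K$, so $S:=[M,Y^T]$ is symmetric. Varying $V$ shows that $X:=Q^TY^TQ$ is block upper triangular, with the same partition as $T$.

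Thus $Q^TSQ=[T,X]$ is both symmetric and block upper triangular, hence block diagonal. Its $1\times1$ diagonal blocks are commutators of scalars, so its last $n-2s$ rows vanish. On the other hand, $Q^Tu$ is a left eigenvector of $T$ for the eigenvalue $1$. Its first $2s$ entries vanish, since the leading $2s\times2s$ block of $T$ has no real eigenvalue. Therefore
\[
0=u^TS=(Yu)^T(I-M).
\]
Since $1$ is a simple eigenvalue of $M$, the vector $Yu$ is a multiple of $u$.
\end{proof}

The second lemma shows that the component of $F$ along $N$ is of higher order.

\begin{lemma}\label{lem:N}
Near any zero $Z_*$ of $F$,
\[
\langle N,F(Z)\rangle=O(\|F(Z)\|^2),\qquad \D F(Z)^*[N]=O(\|F(Z)\|).
\]
\end{lemma}

\begin{proof}
The polynomial $\varphi(A):=\det(I-A)$ vanishes at $C$ and at $M$ for every $Z\in\cz$. By \eqref{eq:block},
\[
\D\varphi(C)[H]=-\det(I-B)\,\langle N,H\rangle\qquad(H\in\Rnn),
\]
and $\det(I-B)$ is bounded away from $0$ near $Z_*$. Taylor's formula for $\varphi(C-F(Z))=0$ about $C$ now gives the first estimate. Next, let $\Delta C$ and $\Delta M$ be the derivatives of $C$ and $M$ along $\xi\in T_Z\cz$. Then $\D\varphi(C)[\Delta C]=\D\varphi(M)[\Delta M]=0$, so
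\[
\D\varphi(C)\big[\D F(Z)[\xi]\big]=\big(\D\varphi(M)-\D\varphi(C)\big)[\Delta M]=O(\|F(Z)\|\,\|\xi\|).
\]
This is the second estimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
For $Y$ as in Lemma \ref{lem:ker}, the matrix
\[
[C,Y^T]=\begin{bmatrix}0&p^T(I-B)\\(B-I)q&0\end{bmatrix}
\]
is symmetric if and only if
\begin{equation}\label{eq:sym}
(I-B)q=(B^T-I)p.
\end{equation}

First take $Y:=F(Z)=C-M$, which lies in $\ker\D F(Z)^*$ by stationarity. Then $[C,Y^T]=[M,Y^T]+[Y,Y^T]$ is symmetric, so \eqref{eq:sym} holds. Write $u=(u_0,v)\in\R\times\R^{n-1}$. The identity $Y^Tu=(C^T-I)u$ gives $u_0q=(B^T-I)v$. Since $B^T-I$ is invertible and $u\ne0$, we have $u_0\ne0$, and we normalize $u_0=1$. Using also $Yu=\kappa u$, we obtain
\[
q=(B^T-I)v,\qquad p=\kappa v,\qquad \kappa\|u\|^2=u^TY^Tu=v^T(B^T-I)v\le0.
\]
Now \eqref{eq:sym} becomes $Bq=(1-\kappa)q$ with $1-\kappa\ge1>\|B\|_2$. Hence $q=0$, and then $v=0$ and $\kappa=0$. So the first column $Yu$ of $Y$ vanishes as well, and $F(Z)=Y=0$.

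Next let $Y\in\ker\D F(Z)^*$ be arbitrary. Since $M=C$, Lemma \ref{lem:ker} with $u=(1,0)$ gives $p=0$ and \eqref{eq:sym}. Hence $q=0$ and $Y=yN$. Conversely, $\D F(Z)^*[N]=0$ by Lemma \ref{lem:N}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Let $Z_*$ be an accumulation point. By Theorems \ref{thm:gc} and \ref{thm:rank}, $F(Z_*)=0$. In view of Lemma \ref{lem:local}, it suffices to show that $\Delta Y_k=O(r_k)$ near $Z_*$.

Near $Z_*$ we have $\sigma_k=r_k$. By Theorem \ref{thm:rank} and continuity, there is $\mu>0$ such that $\|J_kJ_k^*Y\|\ge\mu\|Y\|$ there for all $Y\perp N$. Write $\Delta Y_k=Y_k'+t_kN$ with $Y_k'\perp N$, and put $\omega_k:=r_k(1+\|\Delta Y_k\|)$. By \eqref{eq:cg} and Lemma \ref{lem:N},
\[
J_kJ_k^*Y_k'=E_k-F_k-r_k\Delta Y_k-t_kJ_kJ_k^*N=O(\omega_k).
\]
Hence $Y_k'=O(\omega_k)$ and $\Delta Z_k=J_k^*Y_k'+t_kJ_k^*N=O(\omega_k)$. Taking the inner product of \eqref{eq:cg} with $N$ and using Lemma \ref{lem:N} again, we get
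\[
r_kt_k=\langle N,E_k-F_k\rangle-\langle J_k^*N,\Delta Z_k\rangle=O(r_k\omega_k).
\]
Thus $\|\Delta Y_k\|\le c'r_k(1+\|\Delta Y_k\|)$ for some constant $c'$. In a smaller neighborhood we have $c'r_k\le\frac12$, and so $\|\Delta Y_k\|\le2c'r_k$, as required.

Finally, suppose that the smallest entry of $C_k$ does not tend to $0$. Then a subsequence of $\{C_k\}$ lies in a compact subset of $\DP$. Since $r_k^2\le r_0^2\prod_j(1+\gamma_j)$, the norms $\|T(W_k,V_k)\|=\|C_k-F_k\|$ are bounded. So $V_k$ and the entries $w_j$ and $b_j^2/w_j$ of $T(W_k,V_k)$ are bounded. Therefore $(Q_k,W_k,V_k)$ stays in a compact subset of $\mathcal O(n)\times\mathcal W\times\mathcal V$, and $\{Z_k\}$ has an accumulation point.
\end{proof}

\begin{remark}
An infinite sequence of iterates does have an accumulation point if $Z_0$ is close enough to some zero $Z_*$ of $F$. Indeed, the above bound on $\Delta Y_k$ holds near every zero, with a constant and a neighborhood that do not depend on the sequence. The same is then true of $\beta$ and $L$ in the proof of Lemma \ref{lem:local}. If $d_0+Lr_0<\beta$, then \eqref{eq:key} confines the iterates to the ball of radius $\beta$ about $Z_*$, which is relatively compact for small $\beta$.
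\end{remark}

\section{Concluding remarks}\label{sec:5}
The convergence theorems of \cite{WZB} follow from one fixed trial stepsize and the inequality \eqref{eq:key}. Once the accumulation point is known to be a zero, surjectivity serves only to bound the CG solution by the residual. For the PDStIEP this bound holds although surjectivity fails, which accounts for the quadratic convergence observed in \cite{WZB}. We have not excluded the possibility that, from a poor starting point, the matrices $C_k$ approach the boundary of $\DP$. It would be interesting to find a safeguard that prevents this.

\end{document}
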